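# ON THE COST OF OMITTING THE RANK TEST IN OUTER APPROXIMATION METHODS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Outer approximation methods treat the problem

(P) Minimize $f(x)$, subject to $x\in D$,

with $f$ concave and $D\subset R^n$ compact and convex, by minimizing $f$ over a decreasing sequence of polytopes $S_k\supset D$. Each polytope is obtained from the preceding one by a cut $h_k(x)\le 0$, and much of the work consists in updating the list of vertices. The new vertices lie on the edges crossed by the cut. Two vertices span an edge exactly when the constraints binding at both have rank $n-1$.

In his account of the method of Thieu, Tam and Ban [11], Tuy [12, Section 5] suggests that this rank need not be computed: one may simply *count* whether $n-1$ constraints are binding at both points. No vertex is lost in this way. Some superfluous points may appear, and he expects them to cost only a little extra computation.

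For a single step the list is at worst squared. But removing the superfluous points requires a further test, and if they are left in the list they produce others. How large can the list then become? We shall determine the order of its logarithm in every fixed dimension.

Throughout, the arithmetic is exact, $S_1$ is a simplex, coincident points are stored once, and a point leaves the list only when it is cut off. We also assume that each cut removes part of $S_k$ and that each $S_k$ has interior points. For $d\ge2$, let $\lambda_d$ be the positive root of

$$\lambda^d=\lambda^{d-1}+\dots+\lambda+1. \tag{1}$$

Thus $\lambda_2=1.618\ldots$ is the golden ratio, $\lambda_3=1.839\ldots$, and $1<\lambda_d<2$. For fixed $n$, the worst case after $k$ cuts is as follows.

| Procedure | The list is always the vertex set | Logarithm of the largest list |
|---|---|---|
| Counting test | $n\le3$ | $\Theta(\lambda_{n-2}^k)$ for $n\ge4$ |
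| Counting test, no $S_k$ having a redundant constraint | $n\le4$ | $\Theta(\lambda_{n-3}^k)$ for $n\ge5$ |
| No test at all | $n=1$ | $\Theta(\lambda_n^k)$ for $n\ge2$ |

The first two rows are instances of one law: the rate is $\lambda_d$, where $d\ge2$ is the largest dimension allowed for a degenerate face. Their lower bounds are attained in actual runs of Tuy's algorithm, with a linear objective function. In $R^4$, ten cuts can produce $2^{55}$ listed points for a polytope with at most 90 vertices.

These extremal examples have rational coefficients whose length we do not control. We therefore also give an explicit example in $R^4$, whose $k$-th cut has integer coefficients of absolute value at most $k^2$, and whose list has at least $\exp(c\cdot1.16^k)$ points for some $c>0$.

The updating procedure is a form of the double description method of Motzkin, Raiffa, Thompson and Thrall [9]. Exact adjacency tests are discussed in [4], and their use in global optimization in [1] and [6]. It is well known that the method quickly becomes intractable when no test is made [4], and that the length of the list is at most squared at each step. The table shows that repeated squaring overestimates the rate in every fixed dimension. The counting test alone is used in Löhne's approximate double description method [7], to which our lower bounds apply at zero tolerance. We know of no earlier determination of these rates, nor of an earlier doubly exponential lower bound for the counting test in fixed dimension. For a different process, the repeated joining of points and intersecting of lines in the plane, doubly exponential growth was proved by Cooper and Walters [2]. The incidence argument for our explicit example is borrowed from Elekes [3].

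Section 2 describes the procedures and shows when counting is exact. Section 3 contains the upper bounds. In Section 4 we prove the lower bound for the procedure without a test, and in Section 5 we carry it over to the counting test. Section 6 is concerned with small integer data.

## 2. THE TWO PROCEDURES

Let $S_1\subset R^n$ be an $n$-simplex, given by its $n+1$ facet inequalities. Let $h_1,h_2,\dots$ be affine functions, and put

$$H_k=\{x:h_k(x)=0\},\qquad S_{k+1}=S_k\cap\{x:h_k(x)\le0\}.$$

The *constraints* of $S_k$ are those of $S_1$ together with $h_1,\dots,h_{k-1}$. We call the sequence of cuts *admissible* if $S_{k+1}\ne S_k$ and $\operatorname{int}S_{k+1}\ne\emptyset$ for every $k$. The hyperplanes of the constraints are then pairwise distinct. The vertex set of $S_k$ is denoted by $V_k$.

For $x\in S_k$, let $I_k(x)$ be the set of constraints of $S_k$ binding at $x$, and $\Phi_k(x)$ the smallest face of $S_k$ containing $x$. By the rank of a set of constraints we mean the rank of their gradients, so that

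$$\dim\Phi_k(x)=n-\operatorname{rank}I_k(x). \tag{2}$$

The face $\Phi_k(x)$ is said to be *degenerate* if $|I_k(x)|>\operatorname{rank}I_k(x)$.

**PROCEDURE 1** (counting test)

Start from $W_1=V_1$. Given $W_k$ and $h_k$, form the set $W_{k+1}$ as follows.

a) Keep every $u\in W_k$ with $h_k(u)\le0$.

b) For all $u,w\in W_k$ such that $h_k(u)<0<h_k(w)$ and

$$|I_k(u)\cap I_k(w)|\ge n-1, \tag{3}$$

add the point where $[u,w]$ meets $H_k$. □

**PROCEDURE 2** (no test) is the same with condition (3) omitted. Its lists will be denoted by $U_k$.

We shall speak of a *run of Tuy's algorithm* when $D$ is given by finitely many linear inequalities and the cuts arise as in [12, Algorithm 3]. That is, at step $k$ one takes a minimizer $x^k$ of $f$ over $S_k$ and stops if $x^k\in D$. Otherwise $h_k$ is a constraint of $D$ having the largest value at $x^k$.

**LEMMA 2.1.** *We have $V_k\subset W_k\subset U_k\subset S_k$, and $|I_k(v)|\ge n$ for every $v\in W_k$.*

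*Proof.* By [12, Lemma 5.1], every point of $V_{k+1}\setminus V_k$ is the intersection of $H_k$ with an edge $[u,w]$ of $S_k$ such that $h_k(u)<0<h_k(w)$. The endpoints of an edge satisfy (3). Further, a point $v$ produced in b) has $I_{k+1}(v)=(I_k(u)\cap I_k(w))\cup\{h_k\}$. The assertions follow by induction. □

**LEMMA 2.2.** *For an admissible sequence, every degenerate face of $S_k$ has dimension at most $n-2$. If every constraint of $S_k$ defines a facet of $S_k$, this dimension is at most $n-3$.*

*Proof.* No constraint is binding in the interior of $S_k$. Exactly one is binding on a facet, because the hyperplanes are distinct. The second assertion holds because an $(n-2)$-face lies in exactly two facets. □

**THEOREM 2.1.** *If the cuts are admissible and no $S_k$ has a degenerate face of dimension greater than 1, then $W_k=V_k$ for all $k$.*

*Proof.* Suppose $W_k=V_k$. The points kept in a) are vertices of $S_{k+1}$. If $v$ is produced in b) from $u$ and $w$, then $\Phi_k(v)$ contains $[u,w]$, and $|I_k(v)|\ge n-1$. Were its dimension at least 2, this face would be degenerate by (2). Hence it is an edge crossed by $H_k$, and $v\in V_{k+1}$. □

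## 3. THE UPPER BOUNDS

**THEOREM 3.1.** *Let $n\ge2$ and let the cuts be admissible. There is a constant $C$, depending only on $n$, with the following properties.*

(i) *If $2\le d\le n$ and no $S_k$ has a degenerate face of dimension greater than $d$, then $\log|W_k|\le C\lambda_d^k$ for all $k$.*

(ii) *In all cases, $\log|U_k|\le C\lambda_n^k$ for all $k$.*

The reason for the saving over repeated squaring is that the parents of a point cannot all be recent. If they were, for $d$ generations in succession, the point would be a vertex. The next lemma turns this into a count.

**LEMMA 3.1.** *Put $N_k=|W_k|$ in case* (i), *and $N_k=|U_k|$, $d=n$ in case* (ii). *Then for $k\ge d$,*

$$N_{k+1}\le|V_{k+1}|+\sum_{i=0}^{d-1}N_kN_{k-1}\cdots N_{k-i}. \tag{4}$$

*Proof.* We write $W_k$ for the list in both cases. Call a point of $W_{j+1}$ *old at step $j$* if it belongs to $W_j$, and *new at step $j$* otherwise. For each new point fix a pair of points of $W_j$ which produces it, and call them its parents.

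Let $v\in W_{k+1}\setminus V_{k+1}$ and put $G_0=\{v\}$. As long as all points of $G_i\subset W_{k+1-i}$ are new at step $k-i$, let $G_{i+1}\subset W_{k-i}$ be the set of their parents. We claim that this construction stops before $G_d$ is defined.

Suppose not. For each $i\le d$, the point $v$ is a convex combination, with positive coefficients, of all the points of $G_i$. Therefore $G_i\subset\Phi_{k+1-i}(v)$. For $i<d$ we have $G_i\subset H_{k-i}$, whence $h_{k-i}(v)=0$. On the other hand, $h_{k-i}$ takes both signs on $G_{i+1}$, so it is not constant on $\Phi_{k-i}(v)$. Its gradient is thus outside the span of the gradients of $I_{k-i}(v)$. Consequently, in passing from $I_{k+1-i}(v)$ to $I_{k-i}(v)$, both the cardinality and the rank drop by exactly one.

Since $v$ is not a vertex, $\operatorname{rank}I_{k+1}(v)\le n-1$, and we obtain

$$\operatorname{rank}I_{k+1-d}(v)\le n-1-d.$$

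In case (ii) this is absurd. In case (i), Lemma 2.1 gives $|I_{k+1-d}(v)|\ge n-d$. Then $\Phi_{k+1-d}(v)$ is a degenerate face of dimension at least $d+1$, contrary to the hypothesis. This proves the claim.

Hence, for some $i\le d-1$, there is a chain $v=v_0,v_1,\dots,v_i$ in which $v_{j+1}$ is a parent of $v_j$ at step $k-j$, and $v_i$ is old at step $k-i$. Let $w_{j+1}\in W_{k-j}$ be the other parent of $v_j$. Since $v_j$ is the intersection of $[v_{j+1},w_{j+1}]$ with $H_{k-j}$, the point $v$ is determined by

$$(w_1,\dots,w_i,v_i)\in W_k\times\dots\times W_{k+1-i}\times W_{k-i}.$$

Counting these tuples gives (4). □

*Proof of Theorem 3.1.* Put $y_k=\log N_k$ and $\lambda=\lambda_d$. Since $|V_{k+1}|\le(k+n+1)^n$, inequality (4) yields

$$y_{k+1}\le y_k+\dots+y_{k-d+1}+e_k,\qquad e_k=\log\big((d+1)(k+n+1)^n\big).$$

Let $M_k=\max_{j\le k}y_j\lambda^{-j}$. By (1), $M_{k+1}\le M_k+e_k\lambda^{-k-1}$ for $k\ge d$. The series $\sum e_k\lambda^{-k-1}$ converges. Also $M_d$ is bounded in terms of $n$, because $N_1=n+1$ and $N_{j+1}\le N_j+N_j^2$. Hence $M_k$ is bounded in terms of $n$. □

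## 4. CASE WHERE NO TEST IS MADE

In this section we work in $R^d$. In view of the later application, the polytopes are denoted by $P_k$ and the cuts by $g_k$.

**THEOREM 4.1.** *For every $d\ge2$ and every rational $d$-simplex $P_1\subset R^d$, there are a constant $c>0$ and an infinite admissible sequence of rational cuts for which Procedure 2 satisfies $\log|U_k|\ge c\lambda_d^k$ for all $k$.*

The difficulty is to make sure that the points produced are distinct. We need two lemmas. Two lines are called *skew* if no two-dimensional plane contains both.

**LEMMA 4.1.** *Let $m\ne m'$ be lines in $R^d$, and let $m''$ be a line skew to each of them. Consider the affine functions which have exactly one zero on each of the three lines, these three zeros being non-collinear. They form an open dense set.*

*Proof.* Openness is clear. For density, we may start from a function with exactly one zero on each line. Let $p'$ and $p''$ be its zeros on $m'$ and $m''$; they are distinct.

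For $p\in m''$, let $\Pi(p)$ be the plane spanned by $m$ and $p$. At most one $p$ has $m'\subset\Pi(p)$, for otherwise the plane spanned by $m$ and $m'$ would contain $m''$. Move $p''$ slightly along $m''$ so that $m'\not\subset\Pi(p'')$. Then move $p'$ slightly along $m'$ so that $p'\notin\Pi(p'')$. A small change of the function makes it vanish at the new points $p',p''$. Its zero on $m$ and the point $p''$ span a line in $\Pi(p'')$, and this line misses $p'$. □

By a *configuration* in $U_k$ we mean a chain of faces

$$P_k=F_0\supset F_1\supset\dots\supset F_{d-1},\qquad\dim F_s=d-s,$$

together with nonempty sets

$$A_s\subset U_k\cap(F_s\setminus F_{s+1})\quad(0\le s\le d-2),\qquad B\subset U_k\cap F_{d-1},$$

subject to the following condition.

(∗) No line through two points of the same set $A_s$ contains a point of $B$.

Since $F_{s+1}$ is a face, the points of $A_s$ lie outside its affine hull.

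**LEMMA 4.2.** *Suppose that $U_k$ contains a configuration with $q=\lfloor|B|/(d-1)\rfloor\ge1$. Then there is a rational cut $g_k$, preserving admissibility, such that $U_{k+1}$ contains a configuration with*

$$|A'_0|=|B|,\qquad|A'_{s+1}|=q|A_s|\quad(0\le s\le d-3),\qquad|B'|=q|A_{d-2}|. \tag{5}$$

*Proof.* Choose disjoint subsets $B_0,\dots,B_{d-2}$ of $B$, each with $q$ points. Let $\mathcal M_s$ be the family of lines joining a point $a\in A_s$ to a point $b\in B_s$. Such a line meets $\operatorname{aff}F_{d-1}$ only at $b$, and by (∗) it contains only one point of $A_s$. Thus $|\mathcal M_s|=q|A_s|$.

If $s\le d-3$, every line $ab\in\mathcal M_s$ is skew to every line $a''b''\in\mathcal M_{d-2}$. Indeed, $b\ne b''$, so a plane containing both lines would contain $F_{d-1}$ and $a''$. It would therefore be $\operatorname{aff}F_{d-2}$. But $a$ is not in $\operatorname{aff}F_{s+1}$, which contains that plane.

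Since $F_{d-1}$ is a face of $P_k$ disjoint from the finite sets $A_s$, the affine functions that are negative on $F_{d-1}$ and positive on all the $A_s$ form a nonempty open set. In this set choose a rational $g_k$, with zero set $H$, such that:

1) $H$ contains no point common to two lines of the same family $\mathcal M_s$;

2) for $s\le d-3$, any two lines of $\mathcal M_s$ and any line of $\mathcal M_{d-2}$ meet $H$ in three non-collinear points.

This is possible by Lemma 4.1, as we impose only finitely many open dense conditions. The function $g_k$ takes both signs on $P_k$, so admissibility is preserved.

Let $C_s\subset U_{k+1}$ consist of the points where $H$ meets the segments $[a,b]$ with $a\in A_s$, $b\in B_s$. By 1), $|C_s|=q|A_s|$. Moreover $C_s\subset F_s\setminus F_{s+1}$, because $F_{s+1}$ is a face not containing $a$. Define

$$F'_0=P_{k+1},\qquad F'_{s+1}=F_s\cap H\quad(0\le s\le d-2),$$

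$$A'_0=B,\qquad A'_{s+1}=C_s\quad(0\le s\le d-3),\qquad B'=C_{d-2}.$$

As $g_k$ takes both signs on $F_s$, the face $F'_{s+1}$ of $P_{k+1}$ has dimension $d-s-1$. The required inclusions and (5) follow at once.

It remains to verify (∗). For $A'_{s+1}$ it follows from 2). For $A'_0$, the only line in question is $\operatorname{aff}F_{d-1}$, which misses $C_{d-2}$. □

*Proof of Theorem 4.1.* First let $d=2$. Take for $F_1$ a side of the triangle $P_1$, for $B$ its two endpoints, and for $A_0$ the third vertex. Each application of Lemma 4.2 replaces $(|A_0|,|B|)$ by $(|B|,|A_0||B|)$. After $j$ cuts we therefore have

$$|B|=2^{\varphi_{j+1}}, \tag{6}$$

where $\varphi_1=\varphi_2=1,\ \varphi_3=2,\dots$ are the Fibonacci numbers. This settles the case $d=2$.

Now let $d\ge3$. Choose a triangular face $T$ of $P_1$, and let $p_0,\dots,p_{d-3}$ be the other vertices. Carry out a fixed number of the planar cuts in $T$, extending each to $R^d$ by giving it the value $-1$ at every $p_s$. For the resulting polytope $P_k$ put

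$$F_s=P_k\cap\operatorname{conv}(T\cup\{p_s,\dots,p_{d-3}\}),\qquad A_s=\{p_s\}\qquad(0\le s\le d-3).$$

Put $F_{d-2}=P_k\cap T$, take $F_{d-1}$ and $B$ from the planar configuration, and let $A_{d-2}$ consist of one point of the planar set $A_0$. Condition (∗) is vacuous. We have thus obtained a configuration in which, by (6), $|B|$ is as large as we wish.

Apply Lemma 4.2 repeatedly, and let $b_j,q_j$ be the values of $|B|,q$ after $j$ applications. By (5), $b_{j+1}\ge q_j$. Hence $q_0,\dots,q_{d-1}\ge2$ if $b_0$ is large enough. For $j\ge d-1$, (5) gives

$$b_{j+1}=q_jq_{j-1}\cdots q_{j-d+2}\,b_{j-d+1}.$$

Since $b_{j-d+1}\ge(d-1)q_{j-d+1}$, it follows that

$$q_{j+1}\ge q_jq_{j-1}\cdots q_{j-d+1}.$$

In particular the lemma remains applicable. By induction and (1), $\log q_j\ge\lambda_d^{\,j-d+1}\log2$. The number of preparatory cuts depends only on $d$, and the theorem follows. □

## 5. CASE OF THE COUNTING TEST

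On a face where $n-1$ constraints are binding, condition (3) rejects no pair. We can therefore run the construction of Section 4 inside such a face. The opposite face of the simplex will serve to control the objective function and to prevent any other degeneracy.

**THEOREM 5.1.** *Let $2\le d\le n-2$. There are a rational simplex $S_1\subset R^n$, an infinite admissible sequence of rational cuts and a constant $c>0$ such that:*

(i) *Procedure 1 satisfies $\log|W_k|\ge c\lambda_d^k$ for all $k$;*

(ii) *no $S_k$ has a degenerate face of dimension greater than $d$;*

(iii) *if $d\le n-3$, every constraint of every $S_k$ defines a facet of $S_k$;*

(iv) *for every $K$, suitable positive multiples of $h_1,\dots,h_K$ are the cuts in a run of Tuy's algorithm with $D=S_{K+1}$ and a linear objective function.*

*Proof.* Let $P_1$ be a $d$-face of a rational simplex $S_1$, and put $L=\operatorname{aff}P_1$. Let $E$ be the opposite face, of dimension $n-d-1\ge1$. An affine function on $R^n$ can be prescribed independently on $L$ and on $\operatorname{aff}E$.

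On $L$ we prescribe

$$h_k=0\quad(k\le d-1),\qquad h_k=g_{k-d+1}\quad(k\ge d), \tag{7}$$

where $g_1,g_2,\dots$ are the cuts of Theorem 4.1.

On $\operatorname{aff}E$ we proceed inductively. Fix a rational linear function $f_0$ taking distinct values at the vertices of $E$, and put $Q_k=S_k\cap E$. Suppose that $Q_k$ is a simple polytope of the same dimension as $E$, with $f_0$ injective on its vertices. Let $x^k$ be the vertex minimizing $f_0$. We require that:

1) $h_k$ is positive at $x^k$ and negative at the other vertices of $Q_k$;

2) $f_0$ is injective on the vertices of $Q_{k+1}$;

3) $h_k$ vanishes at no vertex of $S_k$ outside $L$.

Under 1), $Q_{k+1}$ is obtained by truncating one vertex, and is again simple. Its new vertices can be placed freely in the interiors of the edges issuing from $x^k$, and $f_0$ is not constant on any of these edges. Thus 1) and 2) hold on a nonempty open set of restrictions to $\operatorname{aff}E$. Each vertex in 3) excludes only a hyperplane of such restrictions. So a rational choice is possible.

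The cut $h_k$ removes $x^k$. All the constraints $h_1,\dots,h_k$ are strictly satisfied in the relative interior of $Q_{k+1}$, so $S_{k+1}$ has interior points. The sequence is therefore admissible.

(i) The face $P_1$ lies in $n-d$ facets of $S_1$, and by (7) the first $d-1$ cuts vanish on it. Hence, for $k\ge d$, any two points of $S_k\cap L$ satisfy (3). The vertices of $P_1$ belong to $W_d$. By induction $W_k\supset U_{k-d+1}$ for $k\ge d$, where the sets $U_j\subset L$ are the lists of Theorem 4.1. This gives (i).

(ii) We show by induction that $I_k(x)$ has independent gradients for every $x\in S_k\setminus L$. This is true for the simplex. Let $x\in S_{k+1}\setminus L$; only the case $h_k(x)=0$ needs attention. The face $\Phi_k(x)$ has a vertex outside $L$, and by 3) the function $h_k$ does not vanish there. So $h_k$ is not constant on $\Phi_k(x)$, and its gradient is independent of those of $I_k(x)$. Thus all degenerate faces lie in $L$.

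(iii) If $\dim E\ge2$, truncating a vertex destroys no facet of $Q_k$. Hence every constraint of $S_k$ is binding at some point of $Q_k$. The binding gradients at that point are independent, as just shown, so each of these constraints defines a facet of $S_k$.

(iv) Let $\tau(x)$ be the sum of the barycentric coordinates of $x$ belonging to the vertices of $P_1$. It vanishes on $E$ and is positive on $S_1\setminus E$. The polytopes $S_1,\dots,S_{K+1}$ have finitely many vertices altogether. Hence, for large $M$, the function $f=f_0+M\tau$ has $x^k$ as its unique minimizer over $S_k$ for every $k\le K+1$. It is linear up to an irrelevant constant.

Since $h_k(x^k)>0$, we can choose positive numbers $\mu_1,\dots,\mu_K$ successively so that

$$\mu_kh_k(x^k)>\mu_jh_j(x^k)\qquad(k<j\le K).$$

Describe $D$ by the constraints of $S_1$ and the inequalities $\mu_jh_j\le0$. Then $\mu_kh_k$ is the unique most violated constraint at $x^k$ for each $k\le K$. □

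Combining Lemma 2.2 with Theorems 2.1, 3.1, 4.1 and 5.1, we obtain the table of Section 1.

**COROLLARY 5.1.** *Fix $n$, and take maxima over admissible sequences of cuts starting from a simplex in $R^n$.*

(i) *If $n\le3$, then always $W_k=V_k$. If $n\ge4$, then $\max\log|W_k|=\Theta(\lambda_{n-2}^k)$.*

(ii) *Consider only sequences in which every constraint of every $S_k$ defines a facet. If $n\le4$, then always $W_k=V_k$. If $n\ge5$, then $\max\log|W_k|=\Theta(\lambda_{n-3}^k)$.*

(iii) *If $n\ge2$, then $\max\log|U_k|=\Theta(\lambda_n^k)$.*

**Remark 5.1.** For $n=4$ and $d=2$ there is just one preparatory cut in (7). By (6), nine further cuts give $|W_{11}|\ge2^{55}$. The polytope $S_{11}$ has 15 constraints, and so at most 90 vertices by the upper bound theorem [8].

**Remark 5.2.** With tolerance zero, Löhne's Algorithm 2 in [7] performs the steps of Procedure 1, except that coincident points are not merged. Our lower bounds for Procedure 1 thus hold for its number of nodes, once the origin is placed in the interior of the final polytope.

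## 6. CASE OF SMALL INTEGER DATA

The cuts of Section 4 were chosen to avoid a doubly exponential number of coincidences. One might hope that, with short coefficients, coincidences would keep the list small. The following example shows that they need not.

In $R^4$ take

$$S_1=\{x:\ x_1\ge-1,\ \ x_2,x_3,x_4\ge0,\ \ x_1+x_2+x_3+x_4\le2\},$$

$$h_1=x_3-x_4,\qquad h_2=x_2-1,\qquad h_k=(-1)^k(k^2x_1-x_2)-k\quad(k\ge3). \tag{8}$$

Let $\theta>1.16$ be the positive root of $2\theta^3+\theta^2-3\theta-1=0$.

**THEOREM 6.1.** *The sequence* (8) *is admissible, and Procedure 1 satisfies $\log|W_k|\ge c\,\theta^k$ for some $c>0$ and all $k$. For every $K$, positive multiples of $h_1,\dots,h_K$ are the cuts in a run of Tuy's algorithm on a problem* (P) *with piecewise linear concave objective and with input length polynomial in $K$.*

We shall use the Szemerédi–Trotter theorem [10] in the following form. There is a constant $C_0$ such that, for any $p$ points in the plane and any $r\ge2$, at most $C_0(p^2/r^3+p/r)$ lines contain $r$ or more of the points. The next lemma is Elekes's sum-product argument [3], in the variant used for $A(A+1)$ in [5]. We write $AB=\{ab:a\in A,\ b\in B\}$.

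**LEMMA 6.1.** *Let $A,B,C$ be nonempty finite sets of nonzero reals, with $|B|\ge2$, and let $\alpha,\beta\ne0$. Then*

$$|A|\,|C|\,|B|^3\le2C_0\,|AB|^2\,|(\alpha B+\beta)C|^2.$$

*Proof.* The $|A||C|$ lines $\eta=\gamma(\alpha\xi/a+\beta)$, with $a\in A$ and $\gamma\in C$, are distinct. Each contains the $|B|$ points $(ab,\gamma(\alpha b+\beta))$, $b\in B$, of the set $AB\times(\alpha B+\beta)C$. This set has $p\ge|B|^2$ points, so that $p/|B|\le p^2/|B|^3$. Now apply the Szemerédi–Trotter theorem with $r=|B|$. □

*Proof of Theorem 6.1.* In the plane $L=\{x_3=x_4=0\}$ the three constraints $x_3\ge0$, $x_4\ge0$, $h_1\le0$ are binding. So, from step 2 on, every pair of listed points in $L$ passes the test (3).

For $t\ge3$ put

$$c_t=(-1)^t/t,\qquad\ell_t=x_1-c_t-c_t^2x_2,\qquad\Sigma_t=\{x\in L:\ \ell_t(x)=0,\ 0\le x_2\le1\}.$$

Then $h_t=(-1)^tt^2\ell_t$, and

$$\ell_j=(c_i-c_j)\big(1+(c_i+c_j)x_2\big)\quad\text{on }\Sigma_i. \tag{9}$$

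Thus, on the segment $\Sigma_i$, the functions $\ell_j$ with $j\ne i$ have no zeros and are pairwise non-proportional. In particular, the quotient of any two of them is injective and of constant sign on $\Sigma_i$. Formula (9) also shows that $h_{t+2}$ is positive on $\Sigma_t$ and negative on $\Sigma_{t+1}$.

The point $(0,\frac12,\frac1{10},\frac15)$ satisfies all the constraints strictly. Moreover,

$$\max\{h_k(x):x\in S_k\}\ge1. \tag{10}$$

For $k\le4$ this is immediate. For $k\ge5$, the point $(c_{k-2},0,0,0)$ belongs to $S_k$, and there $h_k=2k/(k-2)$. Hence the sequence is admissible.

Let $X_3$ and $X_4$ be the pairs of endpoints of $\Sigma_3$ and $\Sigma_4$. These four points are the vertices of the face $S_5\cap L$, so they belong to $W_5$. Define $X_{t+2}$ as the set of points where $\Sigma_{t+2}$ meets a segment $[u,w]$ with $u\in X_t$, $w\in X_{t+1}$. By induction, $X_t\cup X_{t+1}\subset W_{t+2}$. Put $N_t=|X_t|$.

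Let $v=(1-s)u+sw$ be such a point of $X_{t+2}$. Then

$$\ell_t(v)=s\,\ell_t(w),\qquad\ell_{t+1}(v)=(1-s)\,\ell_{t+1}(u),\qquad(1-s)\,\ell_{t+2}(u)+s\,\ell_{t+2}(w)=0.$$

Eliminating $s$ gives Menelaus's relation

$$\frac{\ell_t}{\ell_{t+1}}(v)=-\frac{\ell_{t+2}}{\ell_{t+1}}(u)\cdot\frac{\ell_t}{\ell_{t+2}}(w). \tag{11}$$

Consider the image sets

$$A=\frac{\ell_{t+2}}{\ell_{t+1}}(X_t),\qquad B=\frac{\ell_t}{\ell_{t+2}}(X_{t+1}),\qquad C=\frac{\ell_{t+1}}{\ell_{t+3}}(X_{t+2}).$$

They have $N_t$, $N_{t+1}$, $N_{t+2}$ elements respectively, and (11) gives $N_{t+2}=|AB|$. Since each of $A,B$ has constant sign, $|AB|\ge|A|+|B|-1$. As $N_3=N_4=2$, the sequence $N_t$ is nondecreasing and unbounded.

On $\Sigma_{t+1}$ we have $\ell_{t+3}=\alpha\ell_t+\beta\ell_{t+2}$, and $\alpha,\beta\ne0$ by non-proportionality. So (11), with $t+1$ in place of $t$, gives $N_{t+3}=|(\alpha B+\beta)C|$. By Lemma 6.1,

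$$N_tN_{t+1}^3\le2C_0\,N_{t+2}N_{t+3}^2. \tag{12}$$

Put $y_t=\log N_t$ and

$$z_t=2y_{t+2}+(1+2\theta)y_{t+1}+\theta^{-1}y_t.$$

By the equation for $\theta$ and by (12),

$$z_{t+1}-\theta z_t=2y_{t+3}+y_{t+2}-3y_{t+1}-y_t\ge-\log(2C_0).$$

Hence $z_t-\log(2C_0)/(\theta-1)$ is multiplied by at least $\theta$ at each step. It is eventually positive, because $z_t\to\infty$. Since $y_t$ is nondecreasing, $z_t$ is at most a constant multiple of $y_{t+2}$. Therefore $y_t\ge c'\theta^t$ for some $c'>0$ and all large $t$, which proves the bound on $|W_k|$.

Finally, given $K$, put $\mu_j=3^{-j}(j!)^{-2}$ and consider the problem

$$\text{Minimize }-\max_{j\le K}\mu_jh_j(x),\quad\text{subject to }x\in S_1,\ \ \mu_jh_j(x)\le0\ \ (j\le K).$$

Its input length is polynomial in $K$. For $j\ge2$ we have $h_j<3j^2$ on $S_1$. So, on $S_k$, we have $\mu_jh_j<\mu_{j-1}\le\mu_k$ for $j>k$, and $\mu_jh_j\le0$ for $j<k$. In view of (10), every minimizer of the objective over $S_k$, for $k\le K$, has $\mu_kh_k$ as its unique most violated constraint. □

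**Remark 6.1.** If $S_k$ is allowed to lose its interior, the same growth occurs in $R^3$. Delete the variable $x_4$ and take $h_1=x_3$. The equation $x_3=0$, written as two inequalities, then supplies the $n-1=2$ binding constraints.

**Remark 6.2.** All this growth comes from listed points having identical sets of binding constraints. Suppose that only one point is stored for each such set, which is a weak form of the combinatorial test of [9]. A vertex is the only point with its binding set, so no vertex is lost. The list then has at most one point in the relative interior of each face, and hence $O(k^{\lfloor n/2\rfloor})$ points by [8]. The rank test can thus be dispensed with, provided the binding sets are compared as well as counted.

**Remark 6.3.** For $n=4$ and cuts whose length is polynomial in $k$, Theorems 3.1 and 6.1 place the worst-case rate between $\theta$ and the golden ratio. We do not know whether the golden ratio is attained under this restriction.

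## REFERENCES

1. P.-C. Chen, P. Hansen, B. Jaumard. *On-line and off-line vertex enumeration by adjacency lists.* Oper. Res. Lett. 10 (1991), 403–409.
2. J. Cooper, M. Walters. *Iterated point-line configurations grow doubly-exponentially.* Discrete Comput. Geom. 43 (2010), 554–562; arXiv:0807.1549.
3. G. Elekes. *On the number of sums and products.* Acta Arith. 81 (1997), 365–367.
4. K. Fukuda, A. Prodon. *Double description method revisited.* In: Combinatorics and Computer Science, Lecture Notes in Comput. Sci. 1120, Springer, 1996, 91–111.
5. M. Z. Garaev, C.-Y. Shen. *On the size of the set A(A+1).* Math. Z. 265 (2010), 125–132.
6. R. Horst, N. V. Thoai, J. de Vries. *On finding new vertices and redundant constraints in cutting plane algorithms for global optimization.* Oper. Res. Lett. 7 (1988), 85–90.
7. A. Löhne. *Approximate vertex enumeration.* arXiv:2007.06325, version of July 2022.
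8. P. McMullen. *The maximum numbers of faces of a convex polytope.* Mathematika 17 (1970), 179–184.
9. T. S. Motzkin, H. Raiffa, G. L. Thompson, R. M. Thrall. *The double description method.* In: Contributions to the Theory of Games II, Ann. of Math. Studies 28, Princeton University Press, 1953, 51–73.
10. E. Szemerédi, W. T. Trotter. *Extremal problems in discrete geometry.* Combinatorica 3 (1983), 381–392.
11. T. V. Thieu, B. T. Tam, V. T. Ban. *An outer approximation method for globally minimizing a concave function over a compact convex set.* Acta Math. Vietnam. 8, No. 1 (1983).
12. H. Tuy. *On outer approximation methods for solving concave minimization problems.* Acta Math. Vietnam. 8, No. 2 (1983).
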